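# BREAKING THE SAFETY PARADOX AT OPTIMAL COST WITH NEAR-MISS REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that violates a constraint with probability $p$ must be run about $1/p$ times before its feasibility function can be estimated from its own episodes. Yang et al. (2026) call the resulting obstacle the safety paradox and counter it with a violation-seeking dual policy. We determine how much a dual policy can gain in unknown Lipschitz systems with Gaussian noise. We propose near-miss replay, an unbiased estimator whose cost is an explicit average over the near misses of the original policy, with no dependence on dimension and no mixing assumption. This cost is optimal up to logarithms for every near-miss distribution that a convex system can produce. When the environment is deterministic and the safety margin has a Gaussian-type tail whose scale is $\kappa$ times its Lipschitz bound, the minimax number of episodes is $\tilde\Theta(p^{-(1-\kappa)/(1+\kappa)})$. The gain has a threshold. If the dual policy must stay within KL divergence $\delta$ per action coordinate, a polynomial gain is possible for $\delta\ge\ln(1/\kappa)+3$, while for $\delta\le\ln(1/\kappa)-9$ no method beats Monte Carlo by more than a constant factor. Uncontrolled environment noise has a corresponding threshold of order $\kappa$.

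## 1 INTRODUCTION

Safe reinforcement learning (RL) relies on a feasibility function to measure the long-term safety of a policy. A standard choice is the constraint decay function (CDF), the expected discount at the first violation. Its value is tiny for a nearly safe policy, so a useful estimate must have small relative error.

Yang et al. (2026) observed that this requirement becomes harder to meet as training succeeds, because violations disappear from the data. Their remedy, feasible dual policy iteration (FDPI), collects part of the data with a dual policy. The dual policy seeks violations under a KL constraint to the original, or primal, policy. Their theory bounds the error of Monte Carlo (MC) estimation, while the benefit of the dual policy is shown experimentally.

This leaves the main question open. A dual policy can only change actions, and it must discover the violations before it can make them frequent. Once this search is paid for, does anything remain of the gain? Does the KL constraint take it away?

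In this paper, we answer both questions for systems whose distance to violation is Lipschitz in the noise. We first prove lower bounds that hold for all adaptive dual policies. We then give an algorithm, near-miss replay (NMR), whose dual policy repeats a stored episode with a small perturbation. Together, these results give the optimal exponent of $1/p$ in deterministic environments. They also locate the critical KL radius up to an additive constant, and the critical level of environment noise up to a constant factor.

## 2 RELATED WORK

**Rare violations in RL.** Frank et al. (2008), Uesato et al. (2019) and Feng et al. (2023) make failures more frequent by changing the environment or its initial conditions. Cheng & Weare (2024) bound the asymptotic relative variance of temporal difference learning on finite chains. We take from Yang et al. (2026) the relative-error criterion, the distance to violation, and the KL-constrained dual policy that leaves the environment unchanged.

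**Black-box rare-event simulation.** The efficiency of subset simulation (Au & Beck, 2001) depends on how well its Markov chains mix. Geometric importance samplers (Wang et al., 2026) use the shape of the failure set near its most likely point. Bernard et al. (2021) obtain optimal deterministic rates for Lipschitz failure functions, and those rates deteriorate with dimension. NMR is assembled from known parts: umbrella sampling (Torrie & Valleau, 1977), the preconditioned Crank–Nicolson proposal (Cotter et al., 2013), and state-dependent regeneration (Wang et al., 2021). Our contribution is the choice of weight and its analysis.

**Lipschitz tilts of a Gaussian.** The closest result is by Vence-Nogueira (2026), who shows that sampling a Gaussian reweighted by $e^f$, with $f$ $L$-Lipschitz, takes $\Theta(Le^{L^2/8})$ exact queries. A violation indicator is not such a weight. Replacing it with a linear penalty in the setting of Definition 4 requires $L\approx\sqrt{2\ln(1/p)}/\kappa$. That bound then has exponent $1/(4\kappa^2)$, which always exceeds ours and gives no gain for $\kappa\le1/2$.

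Two devices from that paper also appear here: a density bound along a transport interpolation combined with Cauchy–Schwarz, and a hidden spherical cap. The first goes back to McCann (1997) and Loeper (2006). We find a weight for which it loses nothing, and we hide caps behind the near misses of a given system. Our passage to discrete time is a smoothing argument of the kind developed by Andrieu & Power (2026).

## 3 PROBLEM STATEMENT

Fix an initial state $x_0$, a horizon $H$, and a primal policy $u_t=\pi(x_t,\xi_t)$ with independent noise $\xi_t\sim\mathcal N(0,I_q)$. Write $\xi=(\xi_0,\dots,\xi_{H-1})\in\mathbb R^n$, where $n=qH$. The next state depends on the past, the action, and independent standard Gaussian environment noise $\omega_t$. At each step, the system reports a distance $D_t\ge0$ that vanishes exactly at violations. Both $x_t$ and $D_t$ may depend on the entire past, which could be appended to the state.

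Let $N$ be the first violation time. The CDF at $x_0$ is
$$F=\mathbb E[\gamma^N],\qquad\gamma\in(0,1],$$
with $\gamma^N=0$ if no violation occurs by time $H$. For $\gamma=1$, this is the violation probability. For $\gamma<1$, it is within $\gamma^H$ of the infinite-horizon CDF. Define $M_t=\min_{s\le t}D_s$, and call $M=M_H$ the *margin* of the episode.

**Assumption 1.** *For a known $\eta\ge0$ and all $t\le H$,*
$$|M_t(\xi,\omega)-M_t(\xi',\omega')|\le|\xi-\xi'|+\eta|\omega-\omega'|.$$

Norms are Euclidean. The first coefficient is made equal to one by dividing $D$ by a known Lipschitz bound. For a contracting closed loop, that bound does not grow with $H$.

### 3.1 ESTIMATION WITH DUAL POLICIES

A learner runs episodes from $x_0$ and observes $\xi_t$, $x_t$ and $D_t$. Its dual policy chooses the law $\nu_t$ of $\xi_t$ using everything seen or drawn so far. For Gaussian and squashed Gaussian policies, this is the same as choosing the law of the action. The noise $\omega$ is drawn afresh in every episode and cannot be controlled. We write $K$ for the number of episodes used.

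**Definition 1** (Close and valid learners). *A learner is $\delta$-close if every episode satisfies $\sum_tD_{\rm KL}(\nu_t\|\mathcal N(0,I_q))\le\delta n$, with $\delta=\infty$ meaning no restriction. It is valid at resolution $p$ on a class of systems if, on each of them, its output satisfies $|\hat F-F|\le\max(F,p)/4$ with probability at least $3/4$.*

Throughout, $c$ and $C$ are positive absolute constants, $\bar\Phi$ is the standard Gaussian tail, and
$$r=\sqrt{2\ln(1/p)},\qquad z_1=\bar\Phi^{-1}(p).$$

**Definition 2** (Near-miss cost). *Let $r_t=\sqrt{2(\ln(\gamma^t/p))_+}$. The score and weight of an episode, and the near-miss cost of the system, are*
$$S=\max_{t\le H}(r_t-M_t)_+,\qquad W=e^{S^2/2},\qquad\mathcal C=\mathbb E[W],$$
*where the expectation is under the primal policy.*

We always have $1\le W\le1/p$ and $\gamma^N\le pW$. For $\gamma=1$, the weight is $W=w(M)$, where $w(d)=e^{(r-d)_+^2/2}$.

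## 4 COST OF THE SAFETY PARADOX

In this section, $\gamma=1$.

### 4.1 LOWER BOUND FROM NEAR MISSES

A near miss may lie at the edge of a set of violations that the learner has not seen. We show that ruling this out is costly.

**Definition 3** (Convex system). *A system with $\eta=0$ is convex if $M=\psi(\xi)_+$ for a concave 1-Lipschitz function $\psi$.*

A linear closed loop with a convex safe set is an example.

**Theorem 1.** *Let $p$ be sufficiently small and $n\ge r^4+1$. Consider any learner that is valid at resolution $p$ on all systems with $\eta=0$. On every convex system with $F\le p$,*
$$\mathbb EK\ge\frac cr\sup_\xi W(\xi)e^{-|\xi|^2/2}.\tag{1}$$
*Moreover, for such a system:*

*(a) If $\psi$ is a minimum of $J$ affine functions, then $\mathbb EK\ge c\,\mathcal C/(Jr^2)$.*

*(b) For any $\psi$, there is a convex system with the same law of $\min(M,r)$, hence the same $F$ and $\mathcal C$, on which $\mathbb EK\ge c\,\mathcal C/r^2$.*

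*Proof Sketch.* Take a tangent plane of $\psi$ and spend the unused part of the Lipschitz bound on a random direction. This creates violations that rarely affect any observation. Appendix A.2 gives the full argument. □

### 4.2 LOWER BOUND FROM KL CONSTRAINTS AND ENVIRONMENT NOISE

We next consider a class with no convexity requirement.

**Definition 4** (Gaussian-type margins). *For $\kappa\in(0,1)$, the class $\mathcal S(\kappa,\eta,p)$ consists of the systems satisfying Assumption 1 and*
$$P(M\le d)\le6\,\bar\Phi(z_1-d/\kappa)\qquad\text{for all }d\ge0.\tag{2}$$
*Let $K^*$ be the smallest worst-case value of $\mathbb EK$ among $\delta$-close learners valid at resolution $p$ on this class.*

Up to the factor 6, condition (2) compares the near misses with those of a Gaussian margin that has standard deviation $\kappa$ and violation probability $p$.

**Theorem 2.** *Let $p\le p_0(\kappa)$ and $H\ge r^4+1$. If $\eta\ge\kappa$ or $\delta\le\ln(1/\kappa)-9$, then $K^*\ge c/p$.*

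*Proof Sketch.* Under the first condition, the environment alone can drive the margin. Under the second, spread the violations over many small spherical caps. A $\delta$-close learner cannot repeat an episode accurately enough to reach the same cap twice, so it gains nothing from a near miss. Appendix A.3 gives the full argument. □

**Remark.** The theorem covers every rule for training the dual policy and every estimator. It also applies when the KL constraint is imposed at each state or in both directions.

## 5 NEAR-MISS REPLAY

We now allow any $\gamma\in(0,1]$ and any system satisfying Assumption 1.

### 5.1 REPLAYING EPISODES WITH A DUAL POLICY

NMR stores one episode $X$, initially drawn from the primal policy. Fix $\beta\in(0,1/2]$ and put $\rho=1-\beta^2$. If $X$ has policy noise $\xi$, the dual policy uses
$$\xi'_t\sim\mathcal N\big(\rho\xi_t,(1-\rho^2)I_q\big).\tag{3}$$
The resulting episode $Y$ replaces $X$ with probability $\min\{1,W(Y)/W(X)\}$.

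### 5.2 CORRECTING THE DISTRIBUTION BY RANDOM STOPPING

Set
$$\Gamma=r^2\beta^{-2}p^{-3(\beta+\eta)}.$$
In each round, NMR stops with probability $1/(\Gamma W(X))$, runs the dual policy with probability $1/2$, and otherwise does nothing. If $X_0,X_1,\dots$ are the episodes stored at the start of the rounds, it returns
$$\hat F=\frac1\Gamma\sum_k\frac{\gamma^{N(X_k)}}{W(X_k)}.\tag{4}$$
Pseudocode is given in Appendix B.

### 5.3 OVERALL GUARANTEE

**Theorem 3.** *Let $p\le e^{-2}$ and $\eta\le1/2$. Under Assumption 1, one run of NMR satisfies*
$$\mathbb E\hat F=F,\qquad\mathbb E\hat F^2\le202\max(F,p)^2,\qquad\mathbb EK\le\Gamma\,\mathcal C.$$
*For $\eta=0$ and $\beta=r^{-2}$, we have $\Gamma\le36\ln^3(1/p)$.*

*Proof Sketch.* Move the primal distribution to the distribution of violating episodes by optimal transport. Every intermediate density stays below a multiple of the weight. This bounds the Green function of the stopped chain, and hence the second moment. Appendix A.4 gives the full argument. □

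**Remark.** Averaging $O(\varepsilon^{-2})$ runs gives error $\varepsilon\max(F,p)$. The algorithm does not need to know $\mathcal C$, and the violating set may have any number of components. By Theorem 1(b), its cost is optimal within a factor $O(\ln^4(1/p))$ for every margin law covered there.

## 6 OPTIMAL EXPONENT AND CRITICAL RADIUS

We use these results to answer three questions.

**Q1** How many episodes does the best dual policy need?

**Q2** How close to the primal policy can it stay?

**Q3** How much environment noise can it tolerate?

**Theorem 4.** *Let $\gamma=1$, $p\le p_0(\kappa)$, $H\ge r^4+1$, and $\alpha=(1-\kappa)/(1+\kappa)$.*

*(i) For $\eta\le1/2$ and $2\le\delta\le\infty$,*
$$c\,r^{-1}p^{-\alpha}\le K^*\le C\,r^8p^{-\alpha-3\eta-9e^{-\delta}}.$$

*(ii) If $\eta+e^{-\delta}\le\kappa/20$, then $K^*\le p^{-1+\kappa/2}$.*

*(iii) If $\eta\ge\kappa$ or $e^{-\delta}\ge e^9\kappa$, then $c/p\le K^*\le C/p$.*

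*Proof Sketch.* Bound $\mathcal C$ using (2), compute the KL divergence of (3), and check that the hard systems of Theorem 1 belong to the class. Appendix A.5 gives the full argument. □

**Optimal exponent.** For $\eta=0$ and $\delta\ge2\ln r$, part (i) gives $K^*=p^{-\alpha}$ up to powers of $\ln(1/p)$. At $\kappa=1/2$, this is the cube root of the MC cost. This answers **Q1**.

**Critical radius.** For $\eta=0$, a polynomial gain is available at $\delta=\ln(1/\kappa)+3$, a radius that depends on neither $p$ nor $H$. At $\delta\le\ln(1/\kappa)-9$, not even a logarithmic factor can be gained. This answers **Q2**.

**Environment noise.** For $\delta=\infty$, a polynomial gain survives when $\eta\le\kappa/20$ and disappears when $\eta\ge\kappa$. This answers **Q3**.

## 7 CONCLUSION

A dual policy can break the $1/p$ barrier of the safety paradox without a model and without changing the environment. Its cost is controlled by the near misses of the primal policy. For Gaussian-type margins, a polynomial gain is possible when the part of the noise that cannot be replayed, $\eta+e^{-\delta}$, is small compared with $\kappa$, and impossible when it is large compared with $\kappa$.

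## A PROOFS

### A.1 PRELIMINARIES

**Standard bounds.** We use $\bar\Phi(s)\le e^{-s^2/2}/2$ for $s\ge0$, the log-concavity of $\bar\Phi$, and the fact that the median of $\chi^2_k$ lies in $(k-1,k)$. If $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $e$ is a unit vector, then (Ball, 1997)
$$P(\langle\theta,e\rangle\ge s)\le e^{-ks^2/2},\qquad s\ge0.\tag{5}$$

Let $z_5=\bar\Phi^{-1}(5p)$. For small $p$, Mills' ratio gives
$$r/2\le z_5\le z_1\le r,\qquad z_1-z_5\le C/r,\qquad e^{(r^2-z_5^2)/2}\le Cr.\tag{6}$$
For $z\le r$, the difference $(r-d)_+^2-(z-d)_+^2$ is nonincreasing in $d$. Hence
$$w(d)\le Cr\,e^{(z-d)_+^2/2},\qquad z\in\{z_1,z_5\},\ d\ge0.\tag{7}$$
If $V:\mathbb R\to[1,1/p]$ and $Z\sim\mathcal N(0,1)$, splitting the expectation at $|Z|=r$ gives
$$\mathbb EV(Z)\le(r+1)\sup_zV(z)e^{-z^2/2}.\tag{8}$$

**Terminal systems.** Any function $g(\xi,\omega)\in[0,r]$ with the Lipschitz bounds of Assumption 1 is the margin of some system. Let $u_t=\xi_t$, let the state be the list of past actions, and set $D_t=r$ for $t<H$ and $D_H=g$. An episode of this *terminal system* reveals only the value of $g$, and only at its end.

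**Testing.** Suppose two systems have CDFs $F\le p$ and $F'\ge2p$, or $F=0$ and $F'\ge p$. No output is accurate for both. If a learner valid on both is run on them with the same random draws, the two runs must therefore receive different observations with probability at least $1/2$.

### A.2 PROOF OF THEOREM 1

**Step 1: Hide a set of violations.** Suppose $M(\xi)\le(m-\langle v,\xi\rangle)_+$ for all $\xi$, where $a=|v|\le1$. Put $b=\sqrt{1-a^2}$. Since $F\le p$, we have $m\ge az_1$. Define
$$U=(z_5-m)/b\ \text{ if }m<z_5,\qquad U=0\ \text{ otherwise}.$$
In the first case, $a<1$ and $U\le z_5(1-a)/b\le r$.

Fix a hyperplane through the origin orthogonal to $v$, and let $y$ be the component of $\xi$ in it. Let $\Pi$ be the projection onto its centered ball of radius $\varrho=\sqrt{n-1+4r^2}$. For a uniformly random unit vector $\theta$ in the hyperplane, set
$$m_\theta(\xi)=\big(z_5-\langle v,\xi\rangle-b\langle\theta,\Pi y\rangle\big)_+.$$
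This function is 1-Lipschitz because $a^2+b^2=1$. Modify the system by reporting $m_\theta$ in place of $D_H$ whenever $m_\theta<M$. The new margin is $\min(M,m_\theta)$, and $M_t$ is unchanged for $t<H$. Thus Assumption 1 still holds.

**Step 2: The modified system has CDF at least $2p$.** The variable $\langle v,\xi\rangle+b\langle\theta,y\rangle$ is standard Gaussian. With probability at least $5p-p^4\ge4p$, it exceeds $z_5$ while $|\langle\theta,y\rangle|\le2r$. Independently, the other $n-2$ coordinates of $y$ have squared norm at most $n-1$ with probability at least $1/2$. When both events occur, $\Pi y=y$ and $m_\theta=0$.

**Step 3: The modification is hard to observe.** If $U>0$, then $m_\theta<M$ implies $\langle\theta,\Pi y\rangle>U$. By (5), for each fixed $\xi$ this has probability at most
$$\exp\Big(-\frac{(n-1)U^2}{2\varrho^2}\Big)\le\exp\Big(-\frac{U^2}2+\frac{2r^4}{n-1}\Big)\le e^{2-U^2/2}.$$
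The final bound is trivial if $U=0$. The run on the original system is independent of $\theta$. A union bound over its episodes and the testing argument give
$$\mathbb EK\ge e^{U^2/2}/(2e^2).\tag{9}$$

**Step 4: Choose the affine bound.** Given $\xi^*$, let $m-\langle v,\xi\rangle$ be a supporting affine function of $\psi$ at $\xi^*$. By Cauchy–Schwarz,
$$(z_5-M(\xi^*))_+\le(z_5-m+\langle v,\xi^*\rangle)_+\le bU+a|\xi^*|\le\sqrt{U^2+|\xi^*|^2}.$$
By (7), $W(\xi^*)e^{-|\xi^*|^2/2}\le Cr\,e^{U^2/2}$. With (9), this proves (1).

**Step 5: Compare with $\mathcal C$.** In case (a), $W$ is the maximum of $J$ functions, each depending on one linear coordinate and each at most $W$. Applying (8) to each gives $\mathcal C\le J(r+1)\sup_\xi W(\xi)e^{-|\xi|^2/2}$, which proves (a).

For (b), a constant $\psi$ is covered by (a). Otherwise, let $\Phi=1-\bar\Phi$ and define $\chi(s)=\Phi^{-1}(P(\psi\ge s))$ for $s<\sup\psi$. Ehrhard's (1983) inequality states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets, so $\chi$ is concave. Gaussian isoperimetry and the Lipschitz bound give $\chi(s-d)\ge\chi(s)+d$ for $d\ge0$.

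Let $\psi^*$ be the inverse of $\chi$, extended to the left by the constant $\sup\psi$ if necessary. It is concave and 1-Lipschitz, and $\psi^*(Z)$ has the law of $\psi(\xi)$. For a unit vector $e$, apply (1) and (8) to the terminal system with margin $\min\{\psi^*(\langle e,\xi\rangle),r\}_+$. This proves (b). □

### A.3 PROOF OF THEOREM 2

First suppose $\eta\ge\kappa$. Let $Z$ be one coordinate of $\omega$, and put $g=\min\{r,\kappa(z_1-Z)_+\}$. The terminal systems with margins $g$ and $\max(g,\epsilon)$ belong to the class and have CDFs $p$ and $0$. For small $\epsilon>0$, an episode distinguishes them with conditional probability at most $2p$, whatever the actions. Testing gives $\mathbb EK\ge1/(4p)$.

The other case needs a lemma.

**Lemma 1.** *Let the learner be $\delta$-close and let $\Lambda\ge e^{2\delta+4}$. For any $z\in\mathbb R^n$ determined before an episode, the conditional probability that its noise satisfies $|\xi-z|^2\le n/(2\Lambda)$ is at most $e^{-H/(8\Lambda)}$.*

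*Proof.* Put $\ell_t=q^{-1}\sum_i\min\{1,(\xi_{t,i}-z_{t,i})^2\}\in[0,1]$, and let $\mu_t$ be its mean under $\nu_t$. Under the standard Gaussian law,
$$\mathbb Ee^{-\Lambda q\ell_t}\le\big((1+2\Lambda)^{-1/2}+e^{-\Lambda}\big)^q\le(2\Lambda^{-1/2})^q\le e^{-q(\delta+1)}.$$
The Donsker–Varadhan inequality gives $\Lambda q\mu_t\ge q(\delta+1)-D_{\rm KL}(\nu_t\|\mathcal N(0,I_q))$. Summing over $t$ yields $\sum_t\mu_t\ge H/\Lambda$.

Since $e^{-\ell}\le1-(1-1/e)\ell$ on $[0,1]$, the products of the factors $\exp((1-1/e)\mu_t-\ell_t)$ form a supermartingale. Therefore
$$P\Big(\sum_t\ell_t\le\frac H{2\Lambda}\Big)\le e^{-(1/2-1/e)H/\Lambda}\le e^{-H/(8\Lambda)}.$$
Finally, $|\xi-z|^2\ge q\sum_t\ell_t$. □

Now let $0\le\delta\le\ln(1/\kappa)-9$, so that $\kappa\le e^{-9}$. Set
$$\varrho=\sqrt{n-1},\qquad R=\frac r{8\kappa},\qquad d_0=\kappa z_1,\qquad K_0=\Big\lfloor\frac1{1000p}\Big\rfloor.$$
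For small $p$, we have $\varrho^2\ge2(R+1)^2$, $1/R<d_0$, and $3Rd_0\le3r^2/8\le\ln(1/(2p))$.

**Step 1: Construct the caps.** For $\theta$ uniform on the unit sphere of $\mathbb R^n$, let $T(u)=P(\varrho\langle\theta,e\rangle\ge u)$. The density of $\varrho\langle\theta,e\rangle$ is proportional to $(1-u^2/\varrho^2)^{(n-3)/2}$. It is log-concave, and its logarithmic derivative is at least $-(2R+2)$ on $[R,R+1]$. Integrating over this interval gives $-T'(R)/T(R)\le2R+3\le3R$. Since $T$ is log-concave,
$$T(R-d)\le e^{3Rd}T(R),\qquad d\ge0.\tag{10}$$

By (5), $0<T(R)\le p$. Choose an integer $J$ with $5p\le JT(R)\le6p$, and independent uniform unit vectors $\Theta=(\theta_1,\dots,\theta_J)$. Define the 1-Lipschitz radial map
$$\Pi\xi=\min\{|\xi|,\varrho,(3\varrho-|\xi|)_+\}\,\xi/|\xi|,\qquad\Pi0=0.$$
Consider the terminal systems with margins
$$M_\Theta=\min\Big\{d_0,\ \min_j(R-\langle\theta_j,\Pi\xi\rangle)_+\Big\},\qquad M'_\Theta=\max(M_\Theta,1/R).$$

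**Step 2: Both systems belong to the class.** For $d<d_0$, a union bound and (10) give
$$P(M_\Theta\le d)\le6pe^{3Rd}\le6p(2p)^{-d/d_0}\le6\bar\Phi(z_1-d/\kappa).$$
The last step uses log-concavity of $\bar\Phi$ between $0$ and $z_1$. For $d\ge d_0$, condition (2) is trivial. Since $M'_\Theta\ge M_\Theta$, it also satisfies (2).

The CDF of $M'_\Theta$ is zero. We have $P(\varrho\le|\xi|\le2\varrho)\ge1/3$, so the Gaussian measures of the sets $\{\langle\theta_j,\Pi\xi\rangle\ge R\}$ sum to at least $5p/3$. The measures of their pairwise intersections have expected sum at most $J^2T(R)^2/2\le18p^2$. By the Bonferroni and Markov inequalities, $M_\Theta$ has CDF at least $p$, with probability at least $1-27p$ over $\Theta$.

**Step 3: Episodes point in different directions.** Run the learner on $M_\Theta$. Let $\xi^k$ be the noise of episode $k$, and let $e_k=\xi^k/|\xi^k|$. Call the episode *active* if $0<|\xi^k|\le3\varrho$. Call two active episodes *separated* if the angle $\varphi$ between them satisfies $\sin\varphi\ge64\kappa$.

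Put $s=192\kappa$. If active episodes $i<k$ are not separated, then $\xi^k$ is within $s\sqrt n$ of the segment $[-3\varrho,3\varrho]e_i$. It is therefore within $2s\sqrt n$ of one of at most $3/s+1$ points determined by episode $i$. Apply Lemma 1 with $\Lambda=1/(8s^2)$, which is at least $e^{-14}/\kappa^2\ge e^{2\delta+4}$. All active pairs among the first $K_0$ episodes are separated, except with probability
$$K_0^2(3/s+1)e^{-s^2H}=o(1)\qquad(p\to0).$$

**Step 4: A second visit to a cap is unlikely.** An active episode *touches* cap $j$ if $\varrho\langle\theta_j,e_k\rangle>R-d_0$. It *tops* the cap if $\varrho\langle\theta_j,e_k\rangle>R-1/R$. An untouched cap has no effect on the observed margin. If no cap is topped, $M_\Theta$ and $M'_\Theta$ agree.

Fix $j$, all other caps, and all random draws of the learner. Consider the auxiliary run in which cap $j$ is removed. It is independent of $\theta_j$, and it chooses the same noise as the true run up to and including the first touch of cap $j$. The probability that this first touch occurs within $K_0$ episodes and tops the cap is thus at most $K_0T(R-1/R)$.

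Otherwise, suppose the first touch occurs at episode $i$, with $b=\varrho\langle\theta_j,e_i\rangle\in(R-d_0,R]$. Consider a second auxiliary run, in which cap $j$ is present in episode $i$ only. It depends on $\theta_j$ only through $b$. It chooses the same noise as the true run up to and including the second touch.

Conditionally on $b$, the normalized component $\theta'$ of $\theta_j$ orthogonal to $e_i$ is uniform on a unit sphere in dimension $n-1$. A later separated episode $k$ of this run satisfies
$$\varrho\langle\theta_j,e_k\rangle=b\cos\varphi+\sqrt{\varrho^2-b^2}\,\sin\varphi\,\langle\theta',e'\rangle,$$
where $\varphi$ and the unit vector $e'$ are determined by $b$. We have $b\cos\varphi\le R(1-\tfrac12\sin^2\varphi)$ and $d_0\le8\kappa^2R\le\tfrac14R\sin^2\varphi$. A touch therefore requires
$$\varrho\langle\theta',e'\rangle>\tfrac14R\sin\varphi\ge2r,$$
which has probability at most $p^4$ by (5).

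**Step 5: Conclude.** By (10), $JT(R-1/R)\le6e^3p$ and $JT(R-d_0)\le3$. Summing over $i$, $k$ and $j$, the probability that some cap is topped within $K_0$ episodes is at most
$$6e^3K_0p+3K_0^2p^4+o(1)\le0.13.$$
By testing, the runs on $M_\Theta$ and $M'_\Theta$ differ with probability at least $(1-27p)/2$, averaged over $\Theta$. Hence the run on $M'_\Theta$ uses more than $K_0$ episodes with probability at least $1/3$. For some $\Theta$, its expected cost is at least $K_0/3$. □

### A.4 PROOF OF THEOREM 3

Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$.

**Lemma 2.** *Let $S\ge0$ be bounded and 1-Lipschitz. Let $g$ be a probability density with respect to $\nu$ such that $g\le\Lambda e^{S^2/2}$, where $\Lambda\ge1$. Every bounded smooth $\phi$ with bounded gradient satisfies*
$$\Big(\int\phi g\,d\nu-\int\phi\,d\nu\Big)^2\le2\Lambda\Big(\int g\ln g\,d\nu\Big)\int|\nabla\phi|^2e^{S^2/2}\,d\nu.$$

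*Proof.* We use the following facts from Brenier (1991) and McCann (1997). The quadratic optimal transport $T$ from $\nu$ to $g\nu$ is the gradient of a convex function, with an almost-everywhere derivative $A\succeq0$. For $\tau\in[0,1]$, the map $T_\tau=(1-\tau)I+\tau T$ pushes $\nu$ to a measure $g_\tau\nu$. For almost every $x$, the change-of-variables formula holds:
$$\ln g_\tau(T_\tau x)=\tfrac12|T_\tau x|^2-\tfrac12|x|^2-\ln\det((1-\tau)I+\tau A(x)).$$
Write $d=|Tx-x|$. Expanding the square and using concavity of $\ln\det$ gives
$$\ln g_\tau(T_\tau x)\le\tau\ln g(Tx)-\tfrac12\tau(1-\tau)d^2.$$
With $s=S(T_\tau x)$, the Lipschitz bound gives $S(Tx)\le s+(1-\tau)d$. Moreover,
$$\tau\big(s+(1-\tau)d\big)^2-\tau(1-\tau)d^2=s^2-(1-\tau)(s-\tau d)^2\le s^2.$$
Hence $g_\tau\le\Lambda e^{S^2/2}$ almost everywhere, for every $\tau$. Finally,
$$\int\phi g\,d\nu-\int\phi\,d\nu=\int_0^1\!\!\int\langle\nabla\phi(T_\tau x),Tx-x\rangle\,d\nu\,d\tau.$$
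Apply Cauchy–Schwarz and Talagrand's (1996) inequality $\int|Tx-x|^2d\nu\le2\int g\ln g\,d\nu$. □

Identify an episode with its noise $(\xi,\omega)$. Let $X$ have the primal law, and let $Y$ be its replay (3). Expectations of functions of one episode are taken under the primal law. Define
$$W_\wedge=\min\{W(X),W(Y)\},\qquad\Delta=\phi(X)-\phi(Y),\qquad\mathcal E(\phi)=\mathbb E[W_\wedge\Delta^2].$$

**Lemma 3.** *If $0\le g\le2W$ and $\mathbb Eg=1$, then every bounded measurable $\phi$ satisfies*
$$|\mathbb E[g\phi]-\mathbb E\phi|\le5\sqrt{\Gamma\mathcal E(\phi)}.$$

*Proof.* With independent standard Gaussian vectors $Z,G,G',\omega,\omega'$, realize the pair as
$$X=(\sqrt\rho\,Z+\beta G,\ \omega),\qquad Y=(\sqrt\rho\,Z+\beta G',\ \omega').$$
Given $Z=z$, the two episodes are independent and identically distributed. Write $\mathbb E_z$ for this conditional expectation, and set
$$\tilde g=\mathbb E_zg(X),\qquad\tilde\phi=\mathbb E_z\phi(X),\qquad\tilde S=(\mathbb E_zS(X)^2)^{1/2},\qquad V=e^{\tilde S^2/2}.$$
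By Minkowski's inequality, $\tilde S$ is 1-Lipschitz.

Put $\sigma=\beta+\eta\le1$ and $b=r^2\sigma^2$. Since $0\le S\le r$, the function $\ln W(X)$ is $r\sigma$-Lipschitz in $(G,\omega)$. Its conditional mean is $\ln V$. Gaussian concentration gives
$$\mathbb E_zW(X)^k\le V(z)^ke^{k^2b/2},\qquad k\in\mathbb R.\tag{11}$$
We bound the two terms in
$$\mathbb E[g\phi]-\mathbb E\phi=\mathbb E[g(X)\Delta]+\Big(\int\tilde\phi\tilde g\,d\nu-\int\tilde\phi\,d\nu\Big).\tag{12}$$

*First term.* Apply Jensen's inequality with exponent $1/\sigma$ under the probability density $g(X)$. Then use $g\le2/p$ and (11) with $k=\pm1/\sigma$:
$$\mathbb E\Big[g(X)\frac{W(X)}{W(Y)}\Big]\le\Big(\frac2p\,e^{b/\sigma^2}\Big)^\sigma\le2p^{-3\sigma}.$$
Since $g\le2W$, it follows that $\mathbb E[g(X)^2/W_\wedge]\le2+4p^{-3\sigma}\le\Gamma$. By Cauchy–Schwarz, the first term in (12) is at most $\sqrt{\Gamma\mathcal E(\phi)}$ in absolute value.

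*Second term.* The function $\tilde\phi$ is smooth with bounded gradient. Gaussian differentiation gives
$$\nabla\tilde\phi=\frac{\sqrt\rho}\beta\mathbb E_z[\phi(X)G]=\frac{\sqrt\rho}\beta\mathbb E_z[\Delta G].$$
For a unit vector $e$, use $1/W_\wedge\le1/W(X)+1/W(Y)$, Cauchy–Schwarz, and (11) with $k=-2$ to get
$$\mathbb E_z[\langle e,G\rangle^2/W_\wedge]\le2\sqrt3\,e^b/V.$$
Another application of Cauchy–Schwarz yields $V|\nabla\tilde\phi|^2\le4\beta^{-2}e^b\,\mathbb E_z[W_\wedge\Delta^2]$.

By (11), $\tilde g\le2e^{b/2}V$. Also, $\int\tilde g\ln\tilde g\,d\nu\le\ln(2/p)\le r^2$. Lemma 2 now bounds the square of the second term in (12) by
$$16r^2\beta^{-2}e^{3b/2}\mathcal E(\phi)\le16\,\Gamma\mathcal E(\phi),$$
where we used $b\le\sigma r^2$. Adding the two bounds proves the lemma. □

We now prove the theorem.

**Step 1: Mean and cost.** Let $P$ be the Metropolis kernel of Section 5.1. The pair $(X,Y)$ is exchangeable, so $P$ is self-adjoint for $\langle u,v\rangle_W=\mathbb E[Wuv]$, and $\langle\phi,(I-P)\phi\rangle_W=\mathcal E(\phi)/2$. One round of NMR has the self-adjoint sub-Markov kernel $Q$ given by
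$$I-Q=\tfrac12(I-P)+\frac1{\Gamma W}.$$
Each round stops with probability at least $p/\Gamma$, so $\mathsf G=\sum_{k\ge0}Q^k$ maps bounded functions to bounded functions. From $(I-Q)1=1/(\Gamma W)$ we get $\mathsf G(1/W)=\Gamma$. For bounded $u$,
$$\mathbb E\sum_ku(X_k)=\langle1/W,\mathsf Gu\rangle_W=\Gamma\,\mathbb E[Wu].\tag{13}$$
Taking $u=\gamma^N/W$ gives $\mathbb E\hat F=F$. Taking $u=1$ shows that there are $\Gamma\mathcal C$ rounds on average. Thus $\mathbb EK=1+\Gamma\mathcal C/2\le\Gamma\mathcal C$.

**Step 2: Second moment.** Let $\bar F=\max(F,p)$ and
$$g=\frac{\gamma^N+(p-F)_+}{\bar F},\qquad u=g/W,\qquad\phi=\mathsf Gu.$$
Then $\mathbb Eg=1$, $0\le g\le2W$, and $0\le\hat F\le\bar F\,\Gamma^{-1}\sum_ku(X_k)$. Put
$$B=\mathbb E[g\phi]=\langle\phi,(I-Q)\phi\rangle_W=\tfrac14\mathcal E(\phi)+\Gamma^{-1}\mathbb E\phi^2.$$
Lemma 3 and Cauchy–Schwarz give
$$B\le5\sqrt{\Gamma\mathcal E(\phi)}+\sqrt{\mathbb E\phi^2}\le\sqrt{101\,\Gamma B},$$
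so $B\le101\Gamma$. By the Markov property and (13),
$$\mathbb E\Big(\sum_ku(X_k)\Big)^2\le2\,\mathbb E\sum_ku(X_k)\phi(X_k)=2\Gamma B\le202\,\Gamma^2.$$
This proves the second-moment bound. For $\eta=0$ and $\beta=r^{-2}$, we have $\Gamma=e^{3/2}r^6\le36\ln^3(1/p)$. □

### A.5 PROOF OF THEOREM 4

**Step 1: Near-miss cost of the class.** The function $w$ is nonincreasing, so (2) gives $\mathcal C\le6\,\mathbb Ew(\kappa(z_1-Z)_+)$. For every real $z$, Cauchy–Schwarz gives
$$\big(z_1-\kappa(z_1-z)_+\big)_+\le\big((1-\kappa)z_1+\kappa z\big)_+\le\sqrt{\alpha z_1^2+z^2}.$$
By (7) and (8), $\mathcal C\le Cr^2p^{-\alpha}$.

**Step 2: Upper bound in (i).** Take $\beta=\max(e^{1-\delta},r^{-2})$. Then $\Gamma\le e^{3/2}r^6p^{-3\eta-9e^{-\delta}}$. If the stored noise satisfies $|\xi|^2\le3n$, the total KL divergence of (3) is
$$\tfrac12\rho^2(|\xi|^2-n)-\tfrac n2\ln(1-\rho^2)\le n\big(1+\ln(1/\beta)\big)\le\delta n.$$
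Abort if a stored episode has $|\xi|^2>3n$. The resulting learner is $\delta$-close. By (13) and a Chernoff bound, a run aborts with probability at most $\Gamma p^{-1}e^{-0.45n}$. This tends to zero because $\Gamma\le r^6p^{-3}$ and $n>r^4$.

Average $2\cdot10^4$ independent runs. By Theorem 3 and Chebyshev's inequality, the failure probability is at most $0.17+o(1)$. The expected cost is at most $C\Gamma\mathcal C$, as claimed.

**Step 3: Lower bound in (i).** Take the terminal system with margin $M=\min\{r,\kappa(z_1-\langle e,\xi\rangle)_+\}$. It belongs to the class and has $F=p$. Apply Steps 1–3 of Appendix A.2 with $m=\kappa z_1$ and $v=\kappa e$. For small $p$, we have $m<z_5$, so $U>0$.

We check that the modified systems also belong to the class. When $m_\theta<M$, we have $0<\langle\theta,\Pi y\rangle\le\langle\theta,y\rangle$. Hence, for $d<r$,
$$P(\min(M,m_\theta)\le d)\le\bar\Phi(z_1-d/\kappa)+\bar\Phi(z_5-d).$$
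Log-concavity gives $\bar\Phi(z_5-d)\le5\bar\Phi(z_1-d)\le5\bar\Phi(z_1-d/\kappa)$. This proves (2) for $d<r$, and (2) is trivial for $d\ge r$.

Thus (9) holds for every learner valid on the class. By (6),
$$U^2=\frac{\big((1-\kappa)z_1-(z_1-z_5)\big)^2}{1-\kappa^2}\ge\alpha z_1^2-2z_1(z_1-z_5)\ge\alpha z_1^2-C,$$
and $e^{z_1^2/2}\ge c/(rp)$. Therefore $K^*\ge c\,r^{-1}p^{-\alpha}$.

**Step 4: Parts (ii) and (iii).** We have $\alpha\le1-\kappa$. Under the condition in (ii), part (i) applies and its upper exponent is at most $1-0.55\kappa$. This proves (ii) for small $p$. The lower bound in (iii) is Theorem 2. The upper bound follows from Chebyshev's inequality for the MC average of $\lceil64/p\rceil$ primal episodes. □

## B PSEUDOCODE

**Algorithm 1:** Near-miss replay (one run)

**Input:** Resolution $p$, step size $\beta$, noise bound $\eta$.

1. Run one primal episode and store it as $X$. Set $\hat F\leftarrow0$.
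2. Update $\hat F\leftarrow\hat F+\gamma^{N(X)}/(\Gamma W(X))$.
3. Draw $\zeta$ uniformly from $[0,1]$. If $\zeta<1/(\Gamma W(X))$, return $\hat F$.
4. If $\zeta>1/2$, run the dual policy (3) to obtain $Y$, and set $X\leftarrow Y$ with probability $\min\{1,W(Y)/W(X)\}$.
5. Go to line 2.

## C DISCUSSION

### C.1 OTHER TRAINING TARGETS

By (13), replacing $\gamma^N$ in (4) with any bounded function of the trajectory gives an unbiased estimate of its primal expectation. The correction is the single factor $1/W\in[p,1]$, so no product of action probabilities is needed. Unbiasedness holds even if the assumed Lipschitz bound is wrong, since that bound is used only for the second moment.

### C.2 VIOLATIONS DURING ESTIMATION

Let $\gamma=1$ and $F\le p$. By (13) and $W\le1/p$, one run contains at most $F+\Gamma F/(2p)\le\Gamma$ violating episodes on average. For $\eta=0$ and $\beta=r^{-2}$, this is at most $36\ln^3(1/p)$. The polynomial part of the cost is therefore spent entirely on episodes that satisfy the constraint.

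### C.3 SCOPE OF THE RESULTS

Our theorems concern the CDF of a given policy at a given state, which is the quantity analyzed by Yang et al. (2026). They do not prove convergence of policy iteration. The dual policy of NMR depends on time and on a stored episode, unlike the stationary dual policy of FDPI. A loose Lipschitz bound makes $\kappa$ small and reduces the gain, and Theorem 4 shows that this loss is unavoidable without further information. We do not claim that $\mathcal C$ is the optimal cost for margin laws outside Theorem 1. The exact exponent at intermediate values of $\delta$ and $\eta$ remains open.
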